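# Learning Half-Spaces Iteratively with an Asymptotically Optimal Number of Mind Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative learner reads labeled examples one at a time and remembers nothing but its current hypothesis. Khazraei, Kötzing and Seidel showed that such a learner can identify the rational half-spaces of $\mathbb Z^d$ in the limit. Neither the memory of their learner nor its number of mind changes is bounded in terms of the target.

We strengthen their theorem in three ways, for every $d\ge2$. First, intersections of $k$ half-spaces are iteratively learnable if and only if $k\le d$. Second, half-spaces with coefficients bounded by $W$ can be learned with polynomial update time and $O(d\log W)$ mind changes, storing only the coefficients of the conjectured half-space. Third, and mainly, we determine the leading term of the optimal number of mind changes. A polynomial-time iterative learner that does not know $W$ makes at most $(d+5)\ln W+O(d\log d)$ of them, and every iterative learner needs $d\ln W-O(d\log d)$.

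## 1. Introduction

We study the task of identifying a half-space of the integer grid from a stream that labels every grid point at least once. For example, a learner may be told that $(2,1)$ and $(5,3)$ are inside and $(0,4)$ is outside, and conjecture $x_1\ge x_2$. If $(4,3)$ then turns out to be outside, it may switch to $2x_1\ge 3x_2$. Following Gold [Gol67], the learner succeeds if it settles on a correct hypothesis, whatever the order of the data. Such a stream is called an *informant*.

An *iterative* learner [Wie76] computes each hypothesis from the previous one and a single new datum. It can retain further information only by *padding* it into the hypothesis. Every write to its memory is therefore a *mind change*, and the number of mind changes is the number of data it actually uses. Iterative learning from informant is studied in [JLZ07]; see [KMSV26] for recent work on positive data.

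Khazraei, Kötzing and Seidel [KKS20, Theorem 6.4] proved that half-spaces are iteratively learnable from informant. Their learner stores all data until a certain configuration of positive and negative points appears. An informant starting with $n$ distinct positive points thus causes $n$ mind changes, however simple the target is. We ask how far their theorem extends, and what learning costs in terms of the dimension $d$ and a bound $W$ on the coefficients of the target.

Related costs are known in other models. For known $W$, the halving algorithm [Lit88] makes $O(d\log W)$ prediction mistakes by voting over exponentially many half-spaces. Cutting-plane methods efficiently learn half-spaces of a finite grid from counterexamples [MT94], and find rational minimizers from a separation oracle [Jia22]. We know of no earlier work on the optimal number of mind changes of iterative learners for half-spaces.

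In Section 3 we extend the theorem of [KKS20] to intersections of up to $d$ half-spaces and show that it fails for $d+1$. In Section 4 we prove that every iterative learner for half-spaces needs $d\ln W-O(d\log d)$ mind changes. The argument combines Grünbaum's inequality with the flatness theorem, in the spirit of Basu and Oertel [BO17].

Jain, Moelius and Zilles [JMZ13] investigated when iterative learners can do without padding. In Section 5 we show that for half-spaces this is compatible with polynomial update time and $O(d\log W)$ mind changes.

Our main result is a polynomial-time learner with $(d+5)\ln W+O(d\log d)$ mind changes, which matches the leading term of the lower bound. The logarithm is the natural one, so for large $d$ and $W$ the learner takes fewer steps than binary search. We state the result and illustrate it in Section 6, and prove it in Section 7. Notation and two standard lemmas come first.

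## 2. Iterative Learners and Mind Changes

We write $\log$ for the binary logarithm and $e_1,\dots,e_d$ for the unit vectors. Constants in $O(\cdot)$ are absolute. Unless stated otherwise, $d\ge2$ and $W\ge 2$ are integers.

A vector $a\in\mathbb Z^d$ is *primitive* if its entries have greatest common divisor $1$. For primitive $a$ and $b\in\mathbb Z$ let
$$H(a,b)=\{x\in\mathbb Z^d \mid a\cdot x\ge b\}.$$
These sets form the class $\mathcal C_d$ of *half-spaces* considered in [KKS20]. Each of them determines its pair $(a,b)$. Its *height* is $\max(\|a\|_\infty,|b|)$, and $\mathcal C_d(W)$ consists of the half-spaces of height at most $W$.

We identify $L\subseteq\mathbb Z^d$ with its characteristic function. A *datum* $(x,y)\in\mathbb Z^d\times\{0,1\}$ is *consistent* with $L$ if $y=L(x)$. An *informant* for $L$ is an infinite sequence of data consistent with $L$ in which every point occurs.

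An *iterative learner* $M$ consists of an initial hypothesis and an update function that maps a hypothesis and a datum to a hypothesis. Hypotheses are strings describing subsets of $\mathbb Z^d$, and $M(\sigma)$ is the hypothesis after the finite sequence $\sigma$. We say that $M$ *ignores* $\xi$ after $\sigma$ if $M(\sigma\xi)=M(\sigma)$. Otherwise $\xi$ causes a *mind change*, even if both strings describe the same set.

The learner *learns* $L$ if on every informant for $L$ its hypothesis is eventually constant and describes $L$. The classes learned by some computable iterative learner form $[\mathbf{ItInfEx}]$. *Polynomial update time* means polynomial in $d$ and the binary lengths of the hypothesis and the datum. Our negative results also hold for noncomputable learners and arbitrary hypothesis spaces.

The first lemma is the locking sequence argument of [BB75]. The second isolates an argument found, for example, in [OSW86] and [KKS20, Lemma 3.1].

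**Lemma 2.1.** *Let $M$ learn $L$ and let $\sigma$ be consistent with $L$.*

1. *Some extension $\tau$ of $\sigma$, consistent with $L$, is locking for $L$: after $\tau$, the learner ignores every datum consistent with $L$.*
2. *If $\sigma$ is locking for $L$, then $M(\sigma)$ describes $L$.*

*Proof.* If (1) fails, alternately append a consistent datum causing a mind change and the next point in an enumeration of $\mathbb Z^d$ with its label. This gives an informant for $L$ on which $M$ diverges. For (2), extend $\sigma$ to an informant for $L$. The hypothesis never changes after $\sigma$. ∎

**Lemma 2.2.** *Let $\tau$ extend $\sigma$, let $L\ne L'$ both be consistent with $\tau$, and let $D=L\triangle L'$ be finite. Suppose that for every $x\in D$ the learner $M$ ignores $(x,L(x))$ after $\sigma$ and ignores $(x,L'(x))$ after $\tau$. Then $M$ does not learn both $L$ and $L'$.*

*Proof.* Write $\tau=\sigma\rho$. Let $\alpha$ and $\alpha'$ list $D$, labeled by $L$ and $L'$ respectively. Let $I$ list the remaining points with their common labels. Then $\sigma\alpha\rho I$ is an informant for $L$ and $\tau\alpha' I$ is one for $L'$. Since $M(\sigma\alpha\rho)=M(\tau)=M(\tau\alpha')$, the hypotheses along $I$ are the same in both cases. ∎

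## 3. Intersections of Half-Spaces

Let $\mathcal P_{d,k}$ be the class of intersections of $k\ge1$ members of $\mathcal C_d$, repetitions allowed. In particular $\mathcal P_{d,1}=\mathcal C_d$.

**Lemma 3.1.** *For $k\le d$, distinct members of $\mathcal P_{d,k}$ differ on infinitely many points.*

*Proof.* Given normals $a^1,\dots,a^k$ and an index $j$, there is a nonzero $v\in\mathbb Z^d$ with $a^j\cdot v=0$ and $a^l\cdot v\ge0$ for all $l$. Indeed, if the normals do not span $\mathbb R^d$, take $v$ orthogonal to all of them. Otherwise they form a basis, and we take a positive multiple of a dual basis vector with index different from $j$. In particular, every nonempty member of $\mathcal P_{d,k}$ is infinite.

Suppose that $L\triangle L'$ is finite and $x\in L\setminus L'$. Then $L$ is infinite, so there is $y\in L'$. The point $x$ violates an inequality of $L'$, say the $j$th. Choose $v$ as above for the normals of $L'$ and this $j$. The points $y+tv$, $t\in\mathbb N$, lie in $L'$, so almost all of them lie in $L$. Hence $v$ has nonnegative inner product with every normal of $L$. But then $x+tv\in L\setminus L'$ for all $t\in\mathbb N$, a contradiction. ∎

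**Theorem 3.2.** *$\mathcal P_{d,k}\in[\mathbf{ItInfEx}]$ if and only if $k\le d$.*

*Proof.* For $k\le d$ we use identification by enumeration [Gol67]. List the class effectively as $L_0,L_1,\dots$, start with index $0$, and move from $n$ to $n+1$ on a datum inconsistent with $L_n$. At any time only finitely many points have been presented. By Lemma 3.1, every incorrect index is therefore eventually left. A correct index is never left.

Let $k\ge d+1$ and suppose that $M$ learns $\mathcal P_{d,k}$. The class contains $\emptyset$, so there is a locking sequence $\sigma$ for $\emptyset$. Let $m$ exceed all coordinates occurring in $\sigma$ and put $R=\{x\mid x_1,\dots,x_d\ge m\}$. Then $\sigma$ is consistent with $R$ and extends to a locking sequence $\tau$ for $R$. Choose $c\ge dm$ at least as large as the coordinate sum of every point in $\tau$. The sets
$$L=\{x\in R\mid \textstyle\sum_i x_i\le c\},\qquad L'=\{x\in R\mid \textstyle\sum_i x_i\le c+1\}$$
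belong to the class and are consistent with $\tau$. Their difference is finite and nonempty. For $x\in L'\setminus L$, the datum $(x,0)$ is ignored after $\sigma$ and $(x,1)$ is ignored after $\tau$. This contradicts Lemma 2.2. ∎

The negative part also works for $d=1$, where it uses only the empty set, a ray and two intervals. So already the feature map $x\mapsto(x,x^2)$ turns half-planes into a class that is not iteratively learnable.

Enumerating $\mathcal C_d$ by height gives at most $(2W+1)^{d+1}$ mind changes. We now determine how many are needed.

## 4. Lower Bounds on Mind Changes

We use three classical facts about a convex body $K\subseteq\mathbb R^n$. Its *lattice width* is the minimum of $\max_{x,y\in K}u\cdot(x-y)$ over nonzero $u\in\mathbb Z^n$.

* **(F)** If $K\cap\mathbb Z^n=\emptyset$, the lattice width of $K$ is at most $c_0n^2$, for an absolute constant $c_0$ [KL88].
* **(G)** If $K$ has centroid $0$ and $\varphi$ is a nonzero linear form, then $\operatorname{vol}(K\cap\{\varphi\ge0\})\ge(\frac n{n+1})^n\operatorname{vol}K$ [Grü60].
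* **(M)** If $K$ has centroid $0$, then $-K\subseteq nK$ (Minkowski and Radon; see [Sch14]).

**Definition 4.1.** A finite nonempty $V\subseteq\mathbb Z^d$ is *convex* if $V=\operatorname{conv}(V)\cap\mathbb Z^d$. A point $z\in V$ is *deep* if every closed half-space of $\mathbb R^d$ containing $z$ contains at least $|V|/e$ points of $V$.

Basu and Oertel [BO17] showed that large lattice width gives discrete analogues of (G); see also [CB26]. We prove the form that we need.

**Lemma 4.2.** *There is a constant $C\ge1$ such that every convex $V$ of affine dimension $n\ge1$ has two deep points, or has a convex subset of smaller dimension with at least $|V|/(Cn^5)$ points.*

*Proof.* Identify the integer points of the affine hull of $V$ with $\mathbb Z^n$, and translate so that $K=\operatorname{conv}V$ has centroid $0$. Then $V=K\cap\Lambda$ for a translate $\Lambda$ of $\mathbb Z^n$. Put $\varepsilon=1/(28n^3)$.

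If the lattice width of $K$ is at most $3c_0n^2/\varepsilon=84c_0n^5$, then $V$ is covered by at most $84c_0n^5+1$ parallel hyperplanes. The fullest one gives the required subset.

Otherwise, by (F), every translate of $\frac\varepsilon3K$ meets $\Lambda$. The body $\varepsilon K\subseteq K$ contains two disjoint such translates, placed at its two extremes in some direction. So it contains two points of $V$. We show that every $z\in V\cap\varepsilon K$ is deep.

Every translate of $\varepsilon K$ meets $\Lambda$, so $\Lambda-\varepsilon K=\mathbb R^n$. Hence there is a measurable $D\subseteq-\varepsilon K$ whose translates by $\Lambda$ partition $\mathbb R^n$. It has volume $1$, and (M) gives
$$|V|=\operatorname{vol}(V+D)\le(1+n\varepsilon)^n\operatorname{vol}K .$$

Let $\varphi$ be a nonzero linear form and $V'=\{z'\in V\mid\varphi(z')\ge\varphi(z)\}$. Let $p$ maximize $\varphi$ on $K$ and put $h=\varphi(p)$. Then $\varphi(z)\le\varepsilon h$, and $\varphi\ge-nh$ on $K$ by (M). Consider
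$$S=\bigl(1-(n+2)\varepsilon\bigr)\bigl(K\cap\{\varphi\ge0\}\bigr)+(n+1)\varepsilon p .$$
Write $y\in S$ as $z'+u$ with $z'\in\Lambda$ and $u\in D$. Then $z'\in S+\varepsilon K\subseteq K$ and $\varphi(z')\ge(n+1)\varepsilon h-n\varepsilon h\ge\varphi(z)$. Thus $S\subseteq V'+D$, and (G) yields
$$\frac{|V'|}{|V|}\ge\Bigl(\frac{1-(n+2)\varepsilon}{1+n\varepsilon}\Bigr)^n\Bigl(\frac n{n+1}\Bigr)^n .$$
The first factor is at least $\exp(-n(3n+4)\varepsilon)\ge\exp(-\frac1{4n})$. The second is at least $\exp(-1+\frac1{2n+2})$, because $\ln(1+x)\le\frac{x(2+x)}{2(1+x)}$ for $x\ge0$. Their product is at least $1/e$. ∎

**Theorem 4.3.** *Every iterative learner for $\mathcal C_d(W)$ makes at least $d\ln W-O(d\log d)$ mind changes on some informant for some member of $\mathcal C_d(W)$.*

*Proof.* Choose a prime $p$ with $W/2<p\le W$. For $z\in V_0=\{1,\dots,p-1\}^d$ put $H_z=H((p,z_2,\dots,z_d),z_1)$. These are distinct members of $\mathcal C_d(W)$, and $|V_0|\ge(W/4)^d$.

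We maintain a sequence $\sigma$ and a convex $V\subseteq V_0$ such that $\sigma$ is consistent with $H_z$ for all $z\in V$. Initially $\sigma$ is empty and $V=V_0$. While $|V|>1$, we take one of two steps.

If $V$ has two deep points, then for one of them, say $z$, the hypothesis $M(\sigma)$ does not describe $H_z$. By Lemma 2.1(2), some datum $\xi$ consistent with $H_z$ causes a mind change. Append $\xi$ and keep those $z'\in V$ for which $H_{z'}$ is consistent with $\xi$. This condition is a linear inequality in $z'$, which can be made non-strict by integrality, and $z$ satisfies it. So $V$ stays convex and shrinks by a factor of at most $e$.

Otherwise, replace $V$ by the subset of Lemma 4.2. This happens at most $d$ times.

We cannot reach $|V|=1$ with fewer than $\ln|V_0|-d\ln(Cd^5)=d\ln W-O(d\log d)$ steps of the first kind. After that many, extend $\sigma$ to an informant for some $H_z$ with $z\in V$. ∎

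The next result shows that the logarithmic upper bounds below need the assumption $d\ge2$.

**Proposition 4.4.** *Every iterative learner for $\mathcal C_1(W)$ can be forced to make $k=\lfloor\sqrt W\rfloor$ mind changes.*

*Proof.* Start with $u=W$. While some $(x,1)$ with $u-k\le x<u$ is not ignored, present it and set $u=x$. If this happens $k$ times, we are done with target $H(1,u)$. Otherwise we stop with $u\ge k$ at a sequence $\sigma$ after which all these data are ignored. Now present $(u-k,0),\dots,(u-1,0)$, which are consistent with $H(1,u)$. If one of them, say $(x,0)$, were ignored, Lemma 2.2 would apply to $H(1,x)$ and $H(1,x+1)$. ∎

## 5. Learning without Padding

In this section a hypothesis is a pair $(a,b)$ with $a$ primitive. Every half-space has exactly one name, so there is no room for additional memory.

**Theorem 5.1.** *With these hypotheses, $\mathcal C_d$ is learned by a total iterative learner with polynomial update time. It changes its mind only on data inconsistent with its hypothesis, and it never returns to an abandoned half-space. On every informant for a member of $\mathcal C_d(W)$ it makes $O(d\log W)$ mind changes, and all its hypotheses have height at most $W^2$.*

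We arrange the half-spaces in search trees in which each of them occurs exactly once. The learner can then recompute the state of its search from the half-space alone.

**Definition 5.2.** For $h=(a,b)$, let $i$ be the first index with $a_i\neq0$. The *sign* of $h$ is the sign of $a_i$. Put $U_{-1}=0$ and $U_j=2^{2^j}$ for $j\ge0$. The *block* $B_{j,s}$ consists of the pairs of sign $s$ with height in $(U_{j-1},U_j]$. Blocks are ordered as $B_{0,+},B_{0,-},B_{1,+},B_{1,-},\dots$

Fix a block and write $U=U_j$. The *digits* of a member are $(i,\rho_2,\dots,\rho_d,-b)$, where $\rho_k=\lfloor U^2a_k/a_i\rfloor$ for $k>i$ and $\rho_k=0$ otherwise. Its *key* is the integer with these digits in base $2U^3+1$, the first digit being the most significant.

All digits but the first lie in $[-U^3,U^3]$. Distinct fractions with denominators at most $U$ differ by at least $U^{-2}$. Therefore the keys order the block lexicographically by
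$$(i,\ a_{i+1}/a_i,\ \dots,\ a_d/a_i,\ -b).$$
In particular, distinct members have distinct keys. Keys have $O(d\log U)$ bits.

**Lemma 5.3.** *Given a block and an integer $\kappa$ between its least and greatest key, the first member with key at least $\kappa$ and the last member with key at most $\kappa$ can be computed in time polynomial in $d$ and $\log U$.*

*Proof.* Call a string *realizable* if it is an initial segment of the digits of a member. We first decide whether a realizable string has a realizable continuation by one digit in a given range $[\beta,\beta']$.

The first digit can be any of $1,\dots,d$, and $\rho_k=0$ for $k\le i$. For $k>i$, the earlier digits determine a primitive $c\in\mathbb Z^{k-1}$ such that $(a_1,\dots,a_{k-1})$ is a positive multiple of $c$. A continuation exists exactly if there are integers $p,q$ with
$$1\le q\le U/\|c\|_\infty,\qquad |p|\le U,\qquad \beta\le \frac{U^2p}{qc_i}<\beta'+1 .$$
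Necessity is clear. For sufficiency, make $p,q$ coprime and take $a=(qc,p,0,\dots,0)$ and $b=U$. After clearing denominators, this is an integer linear program in two variables, which can be solved in polynomial time [Len83]. A solution for $\beta=\beta'$ also provides the vector $c$ for the next position. At the last position $a$ is known. The condition there is $|b|\le U$ if $\|a\|_\infty>U_{j-1}$, and $U_{j-1}<|b|\le U$ otherwise.

Binary search now finds the least realizable next digit in any range. Expand $\kappa$ in the same base, with all digits but the first in $[-U^3,U^3]$. If this string is realizable, we have found the member. Otherwise take its longest realizable initial segment that can be continued by a digit larger than that of $\kappa$. Append the least such digit, and complete the string with least realizable digits. The other task is symmetric. ∎

We turn each block into a binary search tree. For a nonempty set of consecutive members with extreme keys $\kappa_0\le\kappa_1$, the root is the first member with key at least $(\kappa_0+\kappa_1)/2$. The left and right subtrees are built in the same way from the members before and after the root. The difference between the extreme keys at least halves at each level, so the depth is $O(d\log U)$. By Lemma 5.3, we can descend from the root to a given member, and find its children, in polynomial time.

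It remains to compare the target with the current node. Let $h=(a,b)$ be in the block, and compute $w\in\mathbb Z^d$ with $a\cdot w=1$ by the extended Euclidean algorithm. Put
$$v_k=\begin{cases}-a_ie_k,&k<i,\\ a_ie_k-a_ke_i,&k>i,\end{cases}\qquad \gamma(t)=\sum_{k\ne i}t^{d+1-k}v_k,\qquad T=2U^2(\|w\|_1+1)+1 .$$
The $v_k$ form a basis of the real hyperplane orthogonal to $a$. For integers $t\ge T$, we call $(bw+\gamma(t),0)$ a *left datum* of $h$, and $((b-1)w+\gamma(t),1)$ a *right datum* of $h$. All these data are inconsistent with $h$. They can be recognized in polynomial time, because for $k\ne i$ the $k$th coordinate of $\gamma(t)$ is $\pm a_it^{d+1-k}$.

**Lemma 5.4.** *Let $h'=(a',b')\neq h$.*

1. *Infinitely many left or right data of $h$ are consistent with $h'$.*
2. *If $h'$ is in the block of $h$ and is consistent with a left (right) datum of $h$, then its key is smaller (larger) than that of $h$.*

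*Proof.* If $a'=a$, the left data are consistent with $h'$ exactly if $b'>b$, and the right data exactly if $b'<b$. This gives both claims. If $a'=-a$, the blocks differ. The left data are then consistent with $h'$ if $b'>-b$, and the right data are consistent otherwise.

In the remaining case there is a first $k$ with $a'\cdot v_k\ne0$. Along either family of points $x$, the value $a'\cdot x-b'$ is a nonconstant integer polynomial in $t$ with leading coefficient $a'\cdot v_k$. For large $t$, both families therefore receive the same label from $h'$. This proves (1).

Now let $h'$ be in the same block. All coefficients of the two polynomials have absolute value at most $T-1$. So for every $t\ge T$ both polynomials have the sign of $a'\cdot v_k$. Let $i'$ be the first index with $a'_{i'}\ne0$, and note that $a_ia'_{i'}>0$.

* If $i'<i$, then $k=i'$ and $a'\cdot v_k=-a_ia'_{i'}<0$.
* If $i'>i$, then $k=i'$ and $a'\cdot v_k=a_ia'_{i'}>0$.
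* If $i'=i$, then $k$ is the first index at which the ratios differ, and $a'\cdot v_k=a_ia'_i\,(a'_k/a'_i-a_k/a_i)$.

In each case $a'\cdot v_k$ is positive exactly if $h'$ has the larger key. ∎

> **Algorithm 1.** Start at the root of the first block. On a left (right) datum of the current hypothesis, move to its left (right) child. If that child does not exist, move to the root of the next block. Ignore all other data.

*Proof of Theorem 5.1.* We have seen that updates take polynomial time and are caused only by inconsistent data. Every move goes down a tree or on to the next block, so no hypothesis recurs. By Lemma 5.4(1), every incorrect hypothesis is eventually left.

The learner therefore reaches the root of the block containing the target. By Lemma 5.4(2), it then follows the search path to the target and stays there. If the target has height at most $W$ and lies in $B_{j,s}$, then $U_j\le W^2$. The number of mind changes is at most $\sum_{l\le j}O(d\,2^l)=O(d\log W)$. ∎

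## 6. Learning Half-Spaces with Few Mind Changes

We now allow padding, as [KKS20] do, and state the main result.

**Theorem 6.1.** *There is a total iterative learner for $\mathcal C_d$ with polynomial update time that has the following property. For every $W$, on every informant for a member of $\mathcal C_d(W)$, it makes at most*
$$(d+5)\ln W+O(d\log d)$$
*mind changes, and all its hypotheses have $O(d\log(dW))$ bits.*

Together with Theorem 4.3 this gives the following.

**Corollary 6.2.** *The least worst-case number of mind changes of an iterative learner for $\mathcal C_d(W)$ is $d\ln W\pm O(\log W+d\log d)$. In particular, it is $(1+o(1))\,d\ln W$ when $d$ and $\log W/\log d$ tend to infinity.*

Since $|\mathcal C_d(W)|\ge(W/4)^d$, the length of the hypotheses is optimal up to a constant factor for $W\ge\max(d,5)$. For $d\ge12$ and large $W$, the number of mind changes is smaller than $\log|\mathcal C_d(W)|$. We do not determine the exact coefficient of $\ln W$ between $d$ and $d+5$, nor whether the leading term can be attained without padding.

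We illustrate the idea for $d=3$; the proof follows in Section 7. Suppose that the normal $a$ is nonnegative, and scale it to a point $\lambda$ of the standard triangle. Suppose that $\lambda$ is known to lie in a smaller triangle. The three lines through its centroid parallel to its sides cut off three corner triangles, which overlap and cover it.

A distant positive datum on a suitable ray tells us that $\lambda$ lies in a given corner triangle. The learner waits on the three rays at once and reacts to whichever answers first. One mind change then multiplies the area by $4/9$, which is less than $1/2$. In high dimension this factor tends to $1/e$, the constant of the lower bound. Shrinking simplices in this way is reminiscent of Wood's multidimensional bisection [Woo92].

Two difficulties remain. First, fractions with denominator up to $N=\|a\|_1$ can be about $N^{-2}$ apart, and shrinking the simplex that far would double the cost. We shrink it only to size $1/Q$, where $Q\le N$ is the common denominator found so far. We then finish one coordinate at a time by a search for a rational number, as in [KM03]. The costs of these searches add up to $O(\log N+d)$. The offset $b$ is found by unbounded search [BY76].

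Second, whether a point is distant enough depends on the unknown $b$, so early answers may be wrong. The learner keeps increasing the distance and occasionally rechecks what it has concluded.

## 7. Proof of the Upper Bound in Arbitrary Dimension

Fix a target $H(a,b)\in\mathcal C_d(W)$ and an informant for it. Put $N=\|a\|_1\le dW$ and $\lambda_j=|a_j|/N$. We write $\operatorname{den}(f)$ for the reduced denominator of a fraction $f$. As $a$ is primitive, $N$ is the least common multiple of the $\operatorname{den}(\lambda_j)$.

We describe the learner as a program that issues requests for data. Its hypothesis encodes the state of the program. While a request is pending, all data other than those awaited are ignored.

**Definition 7.1.** For a distance $B$, nonzero vectors $v,v_0,\dots,v_d\in\mathbb Z^d$, a primitive $a'$ and integers $b',c$, the *requests* are as follows.

* $\mathrm{Probe}(v)$ waits for a datum $(tv,y)$ with integer $t>B$ and returns $y$.
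* $\mathrm{Sign}(v)$ returns $\mathrm{Probe}(v)-\mathrm{Probe}(-v)$.
* $\mathrm{Race}(v_0,\dots,v_d)$ waits for a datum of the form $(tv_j,1)$ with integer $t>B$ and returns the least such $j$.
* $\mathrm{Level}(a',c)$ waits for a datum $(x,y)$ with $a'\cdot x=c$ and returns $y$.
* $\mathrm{Test}(a',b')$ waits for a datum inconsistent with $H(a',b')$.

Sign costs at most two mind changes, and every other request at most one.

**Lemma 7.2.**

1. *Probe, Sign and Level always return. Race returns if $a\cdot v_j>0$ for some $j$. Test returns exactly if $(a',b')\ne(a,b)$.*
2. *$\mathrm{Level}(a,c)=1$ exactly if $b\le c$.*
3. *Let $B\ge|b|$. If $\mathrm{Probe}(v)=1$ then $a\cdot v\ge0$, and if $\mathrm{Probe}(v)=0$ then $a\cdot v\le0$. $\mathrm{Sign}(v)$ is the sign of $a\cdot v$. If Race returns $j$, then $a\cdot v_j\ge0$.*

*Proof.* A request returns if infinitely many awaited data are consistent with the target, since only finitely many have already been presented. Rays and the sets $\{x\mid a'\cdot x=c\}$ are infinite. If $a\cdot v_j>0$, almost all points of the $j$th ray are positive. For Test, apply Lemma 3.1. This proves (1), and (2) is immediate.

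For (3), let $t>|b|$. Then $tv$ is positive if $a\cdot v\ge1$ and negative if $a\cdot v\le-1$. If $a\cdot v=0$, all multiples of $v$ have the same label. ∎

The program first determines a vector $s\in\{-1,1\}^d$ of signs. For a reduced fraction $\theta=p/q$ with $q>0$, let
$$v(j,\theta)=q\,s_je_j-p\,s .$$
This vector is nonzero because $d\ge2$. If $s_la_l\ge0$ for all $l$, then
$$a\cdot v(j,\theta)=qN(\lambda_j-\theta).\tag{$*$}$$

**Algorithm 2.** To *restart* means to erase the variables and go to line 1.

```
 1  for j = 1,…,d:  s_j ← 2·Probe(e_j) − 1
 2  ℓ_1,…,ℓ_d ← 0;  Q ← 1
 3  for i = 1,…,d:
 4      while δ := 1 − (ℓ_1+…+ℓ_d) > 1/Q:
 5          r ← least integer with 2^(−r) ≤ δ/(d(d+1));
            η ← largest multiple of 2^(−r) strictly below δ/d
 6          j ← Race(−s, v(1,ℓ_1+η), …, v(d,ℓ_d+η))
 7          if j = 0 then restart, else ℓ_j ← ℓ_j + η
 8      J ← [Q·ℓ_i, Q·ℓ_i + 1]
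 9      for k = 0,1,2,…:
10          if k is a square:
                f ← smallest fraction of least denominator in J;
                if Sign(v(i, f/Q)) = 0 then go to line 12
11          μ ← midpoint of J;
            if Probe(v(i, μ/Q)) = 1 then J ← closed upper half of J
                                    else J ← closed lower half of J
12      f_i ← f/Q;  Q ← Q·den(f)
13  if f_1+…+f_d ≠ 1 then restart, else a' ← (s_1·Q·f_1, …, s_d·Q·f_d)
14  try k = 0,1,2,… until Level(a', −2^(k²)) = 0 and Level(a', 2^(k²)) = 1
15  bisect this range with Level, keeping answer 0 at the lower end and
    answer 1 at the upper end, until the ends are b'−1 and b'
16  Test(a',b');  restart
```

The requests of the program are numbered $n=1,2,\dots$, and this *clock* is not reset by a restart. Request $n$ uses the distance $B=2^{n^2}$. While Test is pending, the hypothesis describes $H(a',b')$. At all other times it describes $H(e_1,0)$.

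**Definition 7.3.** A state of the program is *sound* if the following conditions hold.

1. $s_ja_j\ge0$ for every $s_j$ that has been set.
2. $a\cdot v(j,\ell_j)\ge0$ for every $\ell_j$ that has been set.
3. $a\cdot v(j,f_j)=0$ for every $f_j$ that has been set.
4. Within lines 9–11, with $J=[\alpha,\beta]$, we have $a\cdot v(i,\alpha/Q)\ge0\ge a\cdot v(i,\beta/Q)$.

Whenever $n$ is a power of two, the learner performs one *audit* just before request $n$. It checks each of these at most $3d+2$ conditions by Sign, with distance $2^{n^2}$ and without advancing the clock. If a check fails, the program restarts and request $n$ becomes the first request of the new run. This completes the definition of the learner.

Two facts hold regardless of the answers received. First, line 5 gives
$$\frac{\delta}{d+1}\le\eta<\frac\delta d .\tag{$**$}$$
Second, $Q$ is the least common multiple of the denominators of the $f_j$ set so far, because $Q\cdot\operatorname{den}(Qf_i)=\operatorname{lcm}(Q,\operatorname{den}f_i)$. It follows that $a'$ in line 13 is primitive. Indeed, a common divisor $g$ of its entries divides $\sum_jQf_j=Q$, and then $Q/g$ is also a common denominator.

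**Lemma 7.4.** *Every request issued by the learner returns, except for $\mathrm{Test}(a,b)$.*

*Proof.* By Lemma 7.2(1), only line 6 needs an argument. Put $A=s\cdot a$. If $A<0$, then $a\cdot(-s)>0$. Otherwise
$$\sum_{j=1}^d\bigl(s_ja_j-(\ell_j+\eta)A\bigr)=(\delta-d\eta)A\ge0 .$$
The $j$th term has the sign of $a\cdot v(j,\ell_j+\eta)$. If no term were positive, all would vanish. Then $A=0$ by $(**)$, and hence $a=0$, which is impossible. ∎

Let $n_0$ be the least power of two with $2^{n_0^2}\ge W$. Then $n_0\le2\sqrt{\log W}$.

**Lemma 7.5.** *Once the audit before request $n_0$ is completed, including a possible restart, the state is sound at every request and no further restart occurs. From then on, line 16 can only be executed with $(a',b')=(a,b)$.*

*Proof.* Lemma 7.2(3) applies to this audit and to all later requests. So the audit leaves a sound state. We check, using $(*)$, that soundness is preserved.

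Line 1 sets correct signs, and line 2 is sound because $\lambda_j\ge0$. In line 6 we have $a\cdot(-s)=-N<0$. So the answer is some $j\ge1$, and $\lambda_j\ge\ell_j+\eta$. In line 8, from $\sum_j\lambda_j=1$ and $\lambda_j\ge\ell_j$ we get $\ell_i\le\lambda_i\le\ell_i+\delta\le\ell_i+1/Q$. Hence $Q\lambda_i\in J$, and line 11 preserves this. Line 10 leaves the loop only if $f/Q=\lambda_i$. Consequently no later audit fails.

In a sound state beyond the loop of line 3, we have $f_j=\lambda_j$ for all $j$ and $Q=N$. So line 13 does not restart, and $a'=a$. By Lemma 7.2(2), all answers in lines 14 and 15 of this run are correct, including any obtained before request $n_0$. Therefore $b'=b$, and Test does not return. ∎

**Lemma 7.6.** *The learner converges to the target with at most $(d+5)\ln W+O(d\log d)$ mind changes.*

*Proof.* We first leave the audits aside. The requests before request $n_0$ cause at most $2n_0$ mind changes. We count the later ones using Lemma 7.5.

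Line 1 costs at most $d$.

By $(**)$, each race multiplies $\delta\le1$ by at most $d/(d+1)$. A race takes place only if $\delta>1/Q\ge1/N$. Since $\ln(1+1/d)\ge1/(d+\frac12)$, there are at most $(d+\frac12)\ln N+1$ races.

For lines 9–11, let $Q_i$ be the least common denominator of $\lambda_1,\dots,\lambda_{i-1}$, and let $q_i=\operatorname{den}(Q_i\lambda_i)$. Then $\prod_iq_i=N$, and $Q=Q_i$ during the $i$th execution of this loop. In round $k$, the interval $J$ has length $2^{-k}$ and contains $Q\lambda_i$. If $k>2\log q_i$, it contains no other fraction with denominator at most $q_i$.

Put $m_i=\lfloor\sqrt{2\log q_i}\rfloor+1$. The loop thus ends by round $m_i^2$, at a cost of at most
$$m_i^2+2(m_i+1)=2\log q_i+O\bigl(1+\sqrt{\log q_i}\bigr).$$
The only possible exception is a loop whose check in round $m_i^2$ came before request $n_0$. It ends at the next check, which costs $O(n_0)$. By the Cauchy–Schwarz inequality, lines 9–11 cost $2\log N+O(d+\sqrt{d\log N}+n_0)$ in total.

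Line 14 ends with $k\le\sqrt{\log W}+1$. Lines 14 and 15 therefore cost at most $2(k+1)+k^2+1\le\log W+O(\sqrt{\log W})$.

So only finitely many requests are issued. By Lemma 7.4 the last one is $\mathrm{Test}(a,b)$, and the learner converges to the target. This also covers the case that the clock never reaches $n_0$.

The clock stays $O(d\log(dW))$. Hence there are $O(\log(d\log(dW)))$ audits, each costing at most $6d+4$. Using $N\le dW$, the total number of mind changes is at most
$$\Bigl(d+\frac12+\frac3{\ln2}\Bigr)\ln W+O\Bigl(d\log d+\sqrt{d\log(dW)}+d\log\log(dW)\Bigr).$$
For every fixed $\varepsilon>0$, the last two terms in the $O(\cdot)$ are at most $\varepsilon\ln W+O(d\log d)$. This follows from $\sqrt{dx}\le\varepsilon x+d/\varepsilon$ and $d\ln x\le\varepsilon x+d\ln(d/\varepsilon)$ for $x>0$, after rescaling $\varepsilon$. As $\frac12+\frac3{\ln2}<4.9$, the bound follows. ∎

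**Lemma 7.7.** *All hypotheses have $O(d\log(dW))$ bits, and the update time is polynomial.*

*Proof.* In round $k$ of line 9, the interval $J$ contains a multiple of $2^{-k}$. So leaving the loop after $k$ probes multiplies $Q$ by at most $2^k$. Hence $Q\le2^{n_0}$ until the audit before request $n_0$, and $Q\le N$ afterwards. Put $Q^*=\max(2^{n_0},N)$, so that $\log Q^*=O(\log(dW))$.

By line 4 and $(**)$ we always have $\delta>1/(2Q^*)$, and thus $r=O(\log(dW))$. Within a run $r$ does not decrease, so all $\ell_j\in[0,1]$ are multiples of $2^{-r}$. The $f_j$ lie in $[0,2]$ and have denominators dividing $Q$. In line 9 we have $k=O(n_0+\log N)$, which bounds the length of the endpoints of $J$. In line 14 we have $k^2=O(n_0^2+\log W)$. The state, including the clock and the position within an audit, therefore consists of $O(d)$ numbers of $O(\log(dW))$ bits each. The vectors of a pending request are recomputed from these numbers.

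The distance $2^{n^2}$ is never written out, since $t>2^{n^2}$ can be read off the binary expansion of $t$. The fraction in line 10 is found in polynomial time by continued fractions. Everything else between two requests is polynomially many arithmetic operations on numbers of polynomial length. A string that does not encode a state is left unchanged, which makes the learner total. ∎

Lemmas 7.6 and 7.7 prove Theorem 6.1.
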